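\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{construction}[theorem]{Construction}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\title{Data-Dependent Probability Estimation\\ via Isoperimetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many high-dimensional observations does it take to estimate the probability of an event that was selected using those same observations? For arbitrary distributions on $\{0,1\}^d$ the answer is about $2^{d/2}$, even when the selection rule is known. We show that for many standard nonparametric families it is polynomial in $d$. For log-concave distributions on $\R^d$, $\widetilde O(d^6)$ samples suffice for any fixed mean squared error, although learning the distribution takes $2^{\Omega(\sqrt d)}$. The rule is arbitrary and the sample size is fixed. The same bound holds for the test error of any learning algorithm when the features are log-concave and the labels are noisy. We also obtain polynomial bounds for smooth densities with a Poincar\'e inequality, for a broad class of rapidly mixing spin systems, and for mixtures of either kind with polynomially many components.

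Earlier bounds that beat learning at a fixed sample size rely on sample amplification. We prove that amplifying a log-concave sample by one observation requires $2^{\Omega(\sqrt d)}$ samples, so estimation can be far easier than amplification. Our framework perturbs one observation slightly, and then uses a Poincar\'e inequality to show that Bayesian prediction is stable under every prior. The resulting estimators are not efficient. This is unavoidable: an estimator for log-concave distributions that treats the rule as a black box needs $2^{\Omega(\sqrt d)}$ samples or evaluations.
\end{abstract}

\section{Introduction}

An analyst looks at a sample, selects an event, and wants to know its probability. The event may be the set of examples that a trained model gets wrong, or the region flagged by a fitted anomaly detector. Its frequency in the sample is a poor guide, since the event may have been tailored to the sample. The usual remedy is to hold out data. \emph{Data-dependent probability estimation}~\cite{FKRTT} asks whether this remedy is needed when the rule that selects the event is known. For test error, this is the question of whether a learning algorithm has a tight generalization bound~\cite{GNSWa,GNSWb}.

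For arbitrary distributions on a finite domain $\X$, constant error requires $\Omega(\sqrt{|\X|})$ samples~\cite{GNSWb,FKRTT}. Feldman, Kale, Majid, and Talwar~\cite{FKMT} recently matched this bound up to a logarithmic factor. Their estimator is quadratically cheaper than learning the distribution, but its cost is still exponential in the number of bits in an observation. They obtain polynomial bounds in two settings. For Gaussians on $\R^d$ with identity covariance, $O(d^{3/4})$ samples suffice, where learning takes $\Theta(d)$. If the sample size is random, $O(\log|\X|)$ samples suffice for every distribution. The second guarantee is an average over sample sizes, and the lower bound shows that it can fail at any prescribed size below $\sqrt{|\X|}$.

At a fixed sample size, then, these results save only a polynomial factor over learning. They do not make estimation feasible for the usual nonparametric models of high-dimensional data. It is asked in~\cite{FKMT} which general families allow estimation with fewer samples than learning. We study a strong form of this question:

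\begin{quote}\centering
\emph{Can polynomially many samples suffice for natural families of distributions\\ that cannot be learned from polynomially many samples?}
\end{quote}

\subsection{Our Results}

We show that they can. The main property we use is isoperimetry, in the form of a Poincar\'e inequality. This is the property that makes local random walks mix rapidly.

A \emph{rule} is a jointly measurable map $(s,x)\mapsto f_s(x)\in[0,1]$ on $\X^n\times\X$. Events correspond to rules with values in $\{0,1\}$. Given $S\sim D^n$, the goal is to estimate $\E_D[f_S]=\int f_S\,dD$. For a family $\mathcal P$ of distributions, let
\[
\Risk_n(\mathcal P)=\sup_f\ \inf_{\hat p}\ \sup_{D\in\mathcal P}\ \E_{S\sim D^n}\Bigl[\bigl(\hat p(S)-\E_D[f_S]\bigr)^2\Bigr].
\]
Thus the estimator $\hat p$ may depend on the rule, but not on $D$. Let $\mathcal L_d$ be the family of all distributions on $\R^d$ with a log-concave density. It contains all nondegenerate Gaussians and the uniform distributions on all convex bodies. Our main result is the following.

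\begin{theorem}[Log-concave distributions]\label{thm:main}
For all $n,d\ge2$,
\[
\Risk_n(\mathcal L_d)=O\left(\frac{d^{3/2}\log d\,\sqrt{\log n}}{n^{1/4}}\right).
\]
\end{theorem}

Hence $\widetilde O(d^6/\varepsilon^4)$ samples give mean squared error $\varepsilon$ for every rule. We assume no smoothness and no bounds on the mean or covariance. In contrast, learning even the uniform distribution on a convex body takes $2^{\Omega(\sqrt d)}$ samples~\cite{GR}, and polynomially many samples do not determine its volume~\cite{Eld}. We also show that $d-1$ samples are necessary (Proposition~\ref{prop:linear}), so the sample complexity is $d^{\Theta(1)}$.

\paragraph{Test error.}
For $\eta\in(0,1]$, let $\mathcal L_{d,\eta}$ consist of the distributions on $\R^d\times\{0,1\}$ whose feature marginal is in $\mathcal L_d$, and under which the label $0$ has conditional probability at least $\eta$ at every point. This includes labels given by an arbitrary measurable target function and then flipped with probability between $\eta$ and $1/2$.

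\begin{theorem}[Noisy labels]\label{thm:labels}
For all $n,d\ge2$ and $\eta\in(0,1]$,
\[
\Risk_n(\mathcal L_{d,\eta})=O\left(\frac{d^{3/2}\log d\,\sqrt{\log n}}{(\eta n)^{1/4}}\right).
\]
\end{theorem}

In this model the test error of \emph{every} known learning algorithm can be estimated from its training set. Neither the hypothesis class nor the target function is restricted. Some noise is necessary for the theorem. The construction in \cite[Section~8.1]{FKMT} uses noiseless labels on equally likely cells, so it can be realized with Gaussian features, and it gives constant error for every $n$.

\paragraph{Amplification and computation.}
The estimators of~\cite{FKMT} for a fixed sample size use \emph{sample amplification}, which turns $n$ observations into $n+1$ points that are jointly close to an independent sample. Theorem~\ref{thm:main} holds where no amplifier exists. It also holds where no efficient estimator exists.

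\begin{theorem}[Lower bounds]\label{thm:lower}
There is a constant $c>0$ such that the following hold for all sufficiently large $d$ and all $1\le n\le e^{c\sqrt d}$.
\begin{enumerate}[label=(\alph*),nosep]
\item For every randomized map $\mathsf{Amp}\colon(\R^d)^n\to(\R^d)^{n+1}$, some $D\in\mathcal L_d$ satisfies
$\TV(\mathsf{Amp}(D^n),D^{n+1})\ge1-e^{-c\sqrt d}$.
\item Every randomized estimator that accesses the rule only through at most $e^{c\sqrt d}$ evaluations of $(s,x)\mapsto f_s(x)$ has mean squared error at least $1/5$ for some $\{0,1\}$-valued rule and some $D\in\mathcal L_d$.
\end{enumerate}
\end{theorem}

\paragraph{A general framework.}
Our upper bounds follow from one criterion, Theorem~\ref{thm:general}. It also recovers the $\widetilde O(\sqrt{|\X|})$ sample bound of~\cite{FKMT}, though not its running time. It needs no convexity, and it allows several modes.

\begin{theorem}[Smooth densities and spin systems, informal]\label{thm:informal}
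Any fixed mean squared error can be achieved for every rule
\begin{enumerate}[label=(\alph*),nosep]
\item with $\widetilde O(\kappa^2d^4)$ samples, for densities $e^{-V}$ on $\R^d$ with $\nabla^2V\preceq I$, Poincar\'e constant $\kappa$, and polynomially bounded second moment;
\item with $O(d^2/(b\lambda^2))$ samples, for distributions on $\{0,1\}^d$ whose Glauber dynamics has spectral gap $\lambda$, and in which each coordinate is $0$ with conditional probability at least $b$ given the others.
\end{enumerate}
For mixtures of $k$ such distributions, the sample complexity is polynomial in $k$ and the parameters above.
\end{theorem}

Formal statements are in Section~\ref{sec:other}. The number of modes takes the place of the domain size. Some polynomial dependence on it is needed, since $k$ distant Gaussians behave like a domain of size $k$. Our criterion is a sufficient condition, and we do not claim that it characterizes the estimable families.

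\subsection{Related Work}

\paragraph{Data-dependent probability estimation.}
The general problem is formulated in~\cite{FKRTT}, which analyzes empirical and leave-one-out estimators under assumptions on the rule. Gastpar, Nachum, Shafer, and Weinberger~\cite{GNSWa,GNSWb} study test error. The closest work to ours is~\cite{FKMT}. From it we take the use of relative entropy as a potential, the device of mixing with a reference distribution to keep this potential bounded, and the comparison of potentials on two nearly identically distributed samples. That paper uses posterior variance for lower bounds, and we use it for upper bounds.

\paragraph{Sample amplification.}
Amplification was introduced in~\cite{AGSV} and developed in~\cite{AGHSV}. These papers hide added points by shuffling, as we hide a perturbed point in Lemma~\ref{lem:shuffle}. Our lower bound uses the viewpoint of~\cite{AGSV}, in which the amplifier must fool a verifier who knows $D$. Bansal, Caro, and Mahajan~\cite{BCM} show that amplifying labeled examples of a parity is as hard as learning it. For parities, estimation is hard as well~\cite{FKRTT}.

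\paragraph{Convex geometry.}
Polynomial isoperimetric bounds for log-concave distributions go back to Kannan, Lov\'asz, and Simonovits~\cite{KLS}. Any such bound gives a polynomial version of Theorem~\ref{thm:main}, and we use that of Klartag~\cite{Kla}. The bodies in our lower bound are balls with a Poisson process of caps removed. Eldan~\cite{Eld} used such bodies for volume estimation, and they are closely related to the random polytopes of Nazarov~\cite{Naz}.

\paragraph{Pinning and stability.}
Conditioning on a random number of observations makes further observations nearly independent~\cite{Mon,RT}. Our argument can be read as a version of this pinning lemma for a prescribed number of observations. Stability under replacement of one observation is a classical route to generalization~\cite{BE}. Here the rule need not be stable. What we prove stable is the Bayesian predictor.

\section{Technical Overview}

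By the minimax theorem, we may assume that $D$ is drawn from a known prior. The best estimate is then the posterior mean, and its error is the posterior variance of $\E_D[f_S]$. This variance equals the conditional covariance of $f_S(U_1)$ and $f_S(U_2)$, where $U_1,U_2$ are two further observations. So estimation fails only if observation $n+1$ reveals a lot about observation $n+2$.

The total information that can be gained about one observation is bounded, so this can happen only for a few values of $n$. The difficulty is to exclude a jump at one prescribed $n$. Such jumps do occur. Suppose that $D$ is uniform on one of $2^n$ random halves of a large domain. Each observation eliminates half of the wrong candidates, and the last few disappear at about time $n$. Amplification excludes a jump by manufacturing an extra observation. For a convex body with many facets this is impossible, since a typical point lies near the boundary, and the sample reveals the boundary only near the observed points.

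\paragraph{Perturbing an observation.}
It is much easier to modify an observation than to create one. Given $X$ from a log-concave $D$, we add a little Gaussian noise and shrink the result towards the center by a factor $1-\Theta(1/d)$. Apart from a negligible remainder, the resulting point $Y$ has density at most $e$ times that of $D$. Its distribution need not be close to $D$. However, once $Y$ is shuffled with the other $n-1$ observations $W$, the sample is within $O(1/\sqrt n)$ of $D^n$ in total variation.

Consider the Bayesian prediction of the next two observations. Its expected logarithmic loss is nearly the same on $(W,Y)$ as on $(W,X)$. Since $Y$ carries no information about $D$ beyond $(W,X)$, the difference of these losses is exactly the expected relative entropy between the two predictions. Thus a small random step in one observation barely changes the prediction.

\paragraph{From small steps to resampling.}
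A Poincar\'e inequality says that a function that is insensitive to small steps is nearly constant. We apply it under the true $D$ to the square root of the predictive density. The conclusion is that the prediction barely changes when $X$ is replaced by an independent observation $X'\sim D$. We need the inequality only for each $D$ separately. It may fail badly for the mixture over the prior.

To finish, fix $W$, and let $T(x,\cdot)$ be the conditional distribution of $X'$ given $X=x$. Stability means that applying $T$ to the first entry of $(X,U_1,U_2)$ nearly preserves the distribution of this triple. The triple is exchangeable, so we may apply $T$ to $U_1$ and $U_2$ instead. By stability again, both $T(U_1,\cdot)$ and $T(U_2,\cdot)$ are close to $T(X,\cdot)$. Hence $U_1$ and $U_2$ are nearly independent given $(W,X)$, which is what we need.

\paragraph{Several modes.}
For a mixture, the Poincar\'e inequality lets us resample $X$ only within its own component. We then iterate the corresponding kernel $T$. An entropy argument shows that, after a moderate number of steps, the distribution of the chain essentially depends on its starting point only through that component. Averaging over enough starting points recovers the weights of the components.

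\section{Preliminaries}

\subsection{Notation and Divergences}

Sample spaces are standard Borel, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. For a Markov kernel $K$, we write $DK$ for the distribution of $Y\sim K(X,\cdot)$ when $X\sim D$. We write $\TV$, $\KL$, and $\chi^2$ for the usual divergences. For distributions $P,Q$ with densities $p,q$, let $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. We use the standard inequalities
\begin{equation}\label{eq:div}
\TV^2\le H^2\le\KL,\qquad 2\TV^2\le\KL .
\end{equation}
The next fact is a form of the chain rule for relative entropy.

\begin{fact}[Compensation identity]\label{fact:comp}
Let $P$ be a random distribution, let $\bar P=\E[P\mid\mathcal F]$, and let $Q$ be an $\mathcal F$-measurable random distribution. Then
$\E\KL(P\Vert Q)=\E\KL(P\Vert\bar P)+\E\KL(\bar P\Vert Q)$.
\end{fact}

We also use a standard consequence of the minimax theorem, proved in Appendix~\ref{app}.

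\begin{lemma}[Reduction to a prior]\label{lem:minimax}
If $\mathcal P$ is dominated by a $\sigma$-finite measure, then
\[
\Risk_n(\mathcal P)=\sup_f\sup_\Pi\ \E\Var\bigl(\E_D[f_S]\mid S\bigr),
\]
where $\Pi$ ranges over finitely supported priors on $\mathcal P$, $D\sim\Pi$, and $S\sim D^n$.
\end{lemma}

\subsection{Poincar\'e Inequalities and Log-Concavity}

A distribution $P$ on $\R^d$ has \emph{Poincar\'e constant} at most $\kappa$ if $\Var_P(\psi)\le\kappa\,\E_P\|\nabla\psi\|^2$ for all smooth bounded $\psi$. The following contraction property is known (see, e.g., \cite{CCSW}). We include a proof in Appendix~\ref{app}.

\begin{lemma}[Gaussian steps]\label{lem:gauss}
Let $X\sim P$ have Poincar\'e constant at most $\kappa$, and let $Z\sim\mathcal N(0,I_d)$ be independent of $X$. For $\sigma>0$ and all bounded measurable $g,g'$,
\[
\E\bigl(g(X)-g'(X+\sigma Z)\bigr)^2\ge\frac{\sigma^2}{\kappa+\sigma^2}\Var_P(g).
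\]
\end{lemma}

\begin{fact}[Isotropic log-concave densities]\label{fact:lc}
There is an absolute constant $C_0\ge1$ such that, for $d\ge2$, every log-concave density $p$ on $\R^d$ with mean zero and identity covariance has the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item $p(z)\ge e^{-C_0d}\sup p$ whenever $\|z\|\le1/9$, and $\E\|X\|^4\le C_0d^2$ for $X\sim p$ \cite[Section~5]{LV}.
\item Its Poincar\'e constant is at most $C_0\log d$ \cite{Kla}.
\end{enumerate}
\end{fact}

\section{Estimation by Perturbing One Observation}\label{sec:general}

\subsection{The General Framework}

A \emph{perturbation} for samples of size $N$ is a randomized map that takes $(w,x)\in\X^{N-1}\times\X$ to a point $Y\sim K_w(x,\cdot)$ in $\X$. We say that $\mathcal P$ is \emph{$(\delta,\lambda,R,k)$-regular at size $N$} if there are a perturbation $K$ and a distribution $\nu$ such that every $D\in\mathcal P$ satisfies the following conditions.
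\begin{enumerate}[label=(H\arabic*)]
\item \emph{Concealment.} If $(W,X)\sim D^N$ and $Y\sim K_W(X,\cdot)$, then a uniformly random permutation of the $N$ points $(W,Y)$ is within total variation distance $\delta$ of $D^N$.
\item \emph{Connectivity.} $D$ is a mixture $\sum_{j=1}^k\alpha_jD_j$ such that, for all $j$, all $w$, and all bounded measurable $g$,
\[
\lambda\Var_{D_j}(g)\le\E_{X\sim D_j,\;Y\sim K_w(X,\cdot)}\bigl(g(X)-g(Y)\bigr)^2 .
\]
\item \emph{Radius.} $\KL(D\Vert\nu)\le R$.
\end{enumerate}
The perturbation does not depend on $D$. It need not be reversible, and it need not preserve $D$.

\begin{theorem}[General framework]\label{thm:general}
Let $\delta\ge1/n$, $\lambda\in(0,1]$, and $R\ge\max\{1,\log k\}$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\mathcal P$ is $(\delta,\lambda,R,1)$-regular at size $n$, then $\Risk_n(\mathcal P)=O\bigl(\sqrt{R\delta/\lambda}\bigr)$.
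\item If $\mathcal P$ is $(\delta,\lambda,R,k)$-regular at every size in $[n/2,n]$, then $\Risk_n(\mathcal P)=O\bigl((kR^3\delta/\lambda)^{1/5}\bigr)$.
\end{enumerate}
\end{theorem}

If $Y$ ignores $X$, then (H2) holds with $\lambda=k=1$, and (H1) says that appending $Y$ to $W$ and shuffling is an amplifier. For example, on a finite domain we can take $Y$ to be a random entry of $W$. Then $\delta=\sqrt{|\X|}/(n-1)$ by \cite[Lemma~3.4]{FKMT}, and part~(a) gives error $O(|\X|^{1/4}\sqrt{\log|\X|/n})$, as in \cite[Theorem~4.1]{FKMT}. Finite domains also show that neither (H1) nor (H2) can be dropped. Keeping $X$ satisfies the first, and replacing it by a uniform point satisfies the second, yet $\Omega(\sqrt{|\X|})$ samples are needed.

In our applications $K$ does not depend on $w$, and we verify (H1) as follows.

\begin{lemma}[Shuffling]\label{lem:shuffle}
Suppose that $K$ does not depend on $w$, and that one of the following holds:
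\begin{enumerate}[label=(\roman*),nosep]
\item $DK\le\Gamma D+\xi$ for a nonnegative measure $\xi$ of mass at most $\tau$;
\item $1+\chi^2(DK\Vert D)\le\Gamma$ and $\tau=0$.
\end{enumerate}
Then (H1) holds with $\delta=\tau+\sqrt{\Gamma/N}$.
\end{lemma}

\begin{proof}
In both cases $DK\ge hD$ for a function $h\ge0$ with $\E_D[h]\ge1-\tau$ and $\E_D[h^2]\le\Gamma$. In case~(i), take $hD$ to be the minimum of the measures $DK$ and $\Gamma D$, so that $h\le\Gamma$ and $\E_D[h]\le1$. The distribution of the shuffled sample is therefore at least $\bar hD^N$, where $\bar h(s)=\frac1N\sum_ih(s_i)$. Its distance from $D^N$ is at most $\E(1-\bar h)_+\le\tau+\sqrt{\Var(\bar h)}\le\tau+\sqrt{\Gamma/N}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

By (H3), the family is dominated by $\nu$, so Lemma~\ref{lem:minimax} applies. Fix a rule, a finitely supported prior, and a decomposition as in (H2) for each distribution in its support. Let $D$ be drawn from the prior. For an integer $1\le m\le n$, write
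\[
S=(W,X_1,\dots,X_m),\qquad N=n-m+1,\qquad M=m+1,
\]
and assume regularity at size $N$. Note that $W$ has $N-1$ entries. Given $D$, and independently of $S$, draw a component $J$ with probabilities $\alpha_j$, and then draw $X,X'$ independently from $D_J$. Each of $X$ and $X'$ has conditional distribution $D$. Define
\[
Q_{w,x}=\E\bigl[D^M\mid W=w,X=x\bigr],\qquad
T_w(x,\cdot)=\E\bigl[D_J\mid W=w,X=x\bigr].
\]
Thus $Q_{w,x}$ predicts $M$ further observations, and $T_w(x,\cdot)$ is the conditional distribution of $X'$. We define both at every $(w,x)$ by Bayes' formula, using fixed finite versions of the densities with respect to $\nu$, and using the prior when the denominator is zero. Then $Q_{w,x}$ is a symmetric function of the $N$ points $(w,x)$. Let
\[
\varepsilon(w)=\E\bigl[\TV(Q_{w,X},Q_{w,X'})\mid W=w\bigr],\qquad
r(w)=\E\bigl[\Var(\E_D[f_S]\mid S)\mid W=w\bigr].
\]
Our goal is to bound $\E\, r(W)$. Statements conditional on $W=w$ are meant for almost every $w$.

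\begin{lemma}[Stability]\label{lem:stable}
$\E\,\varepsilon(W)\le3\sqrt{MR\delta/\lambda}$.
\end{lemma}

\begin{lemma}[Resampling]\label{lem:resample}
Let $\widehat D$ be the empirical distribution of $X_1,\dots,X_m$. For every integer $a\ge1$,
\[
r(w)\le4a\,\varepsilon(w)+\E\bigl[\TV(\widehat DT_w^a,DT_w^a)^2\mid W=w\bigr].
\]
\end{lemma}

\begin{lemma}[Forgetting the starting point]\label{lem:forget}
For every integer $A\ge1$ there is $a\in\{1,\dots,A\}$, depending on $w$, such that
\[
\E\bigl[\KL\bigl(T_w^a(X,\cdot)\,\Vert\,D_JT_w^a\bigr)\mid W=w\bigr]\le2R/A .
\]
\end{lemma}

We derive the theorem from these lemmas before proving them.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(a) Take $m=a=1$, so that $N=n$ and $M=2$. Then $\widehat DT_w=T_w(X_1,\cdot)$, while $DT_w$ is the average of $T_w(x',\cdot)$ over $x'\sim D$. Since $k=1$, the points $X,X'$ are independent given $D$, and $T_w(x,\cdot)$ is a marginal of $Q_{w,x}$. By convexity of total variation,
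\[
\E\bigl[\TV(\widehat DT_w,DT_w)\mid W=w\bigr]
\le\E\bigl[\TV(T_w(X,\cdot),T_w(X',\cdot))\mid W=w\bigr]\le\varepsilon(w).
\]
Lemma~\ref{lem:resample} gives $r(w)\le5\varepsilon(w)$, and Lemma~\ref{lem:stable} completes the proof.

(b) Generate each $X_i$ by first drawing its component $J_i$, and let $\hat\alpha$ be the empirical distribution of $J_1,\dots,J_m$. Then
\[
\TV(\widehat DT_w^a,DT_w^a)\le\frac1m\sum_{i=1}^m\TV\bigl(T_w^a(X_i,\cdot),D_{J_i}T_w^a\bigr)+\TV(\hat\alpha,\alpha).
\]
Choose $a$ by Lemma~\ref{lem:forget}. By Jensen's inequality and \eqref{eq:div}, the first term has conditional second moment at most $R/A$. By Cauchy--Schwarz, the second has conditional second moment at most $k/(4m)$. Thus $r(w)\le4A\varepsilon(w)+2R/A+k/(2m)$, and
\begin{equation}\label{eq:three}
\E\, r(W)\le12A\sqrt{\frac{(m+1)R\delta}{\lambda}}+\frac{2R}A+\frac k{2m}.
\end{equation}
Let $\zeta=(kR^3\delta/\lambda)^{1/5}$. We may assume $\zeta\le1/2$, since the risk is at most one. Take $A=\lceil R/\zeta\rceil$ and $m=\lceil k/\zeta\rceil$. Since $\zeta^5\ge k/n$, we have $m\le2k/\zeta\le2\zeta^4n\le n/2$, so $N\in[n/2,n]$. The first term in \eqref{eq:three} is $O(\zeta^{-3/2}\zeta^{5/2})$, and the other two are $O(\zeta)$.
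\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Define
\[
\widetilde D=\frac{D^M+\nu^M}2,\qquad
\widetilde Q_s=\frac{Q_s+\nu^M}2,\qquad
\ell(D,s)=\KL(\widetilde D\Vert\widetilde Q_s)\quad(s\in\X^N).
\]
Since $\widetilde Q_s\ge\nu^M/2$, convexity of relative entropy and (H3) give
\[
0\le\ell(D,s)\le\KL(\widetilde D\Vert\nu^M)+\log2\le MR/2+\log2\le MR .
\]

\emph{A small step.} Draw $Y\sim K_W(X,\cdot)$. For each $D$, the function $\ell(D,\cdot)$ is symmetric, so (H1) implies
\[
\E\,\ell(D,(W,Y))-\E\,\ell(D,(W,X))\le MR\delta .
\]
The perturbation does not depend on $D$, and so $\E[\widetilde D\mid W,X,Y]=\widetilde Q_{W,X}$. By Fact~\ref{fact:comp}, the left-hand side equals $\E\KL(\widetilde Q_{W,X}\Vert\widetilde Q_{W,Y})$. By \eqref{eq:div},
\begin{equation}\label{eq:step}
\E H^2(\widetilde Q_{W,X},\widetilde Q_{W,Y})\le MR\delta .
\end{equation}

\emph{A full replacement.} Let $\tilde q_s$ be the density of $\widetilde Q_s$ with respect to $\nu^M$. Condition on $D$, $J$, and $W=w$, and fix $u\in\X^M$. The function $g(x)=\sqrt{\tilde q_{w,x}(u)}$ is bounded, because the prior has finite support. By (H2),
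\[
\E\bigl(g(X)-g(X')\bigr)^2=2\Var_{D_J}(g)\le\frac2\lambda\,\E\bigl(g(X)-g(Y)\bigr)^2 .
\]
Integrate over $u\sim\nu^M$ and average over $D,J,W$. With \eqref{eq:step}, this gives
\[
\E H^2(\widetilde Q_{W,X},\widetilde Q_{W,X'})\le2MR\delta/\lambda .
\]
Finally, $\TV(Q_s,Q_{s'})=2\TV(\widetilde Q_s,\widetilde Q_{s'})\le2H(\widetilde Q_s,\widetilde Q_{s'})$. The claim follows from Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:resample}]
Condition on $W=w$ throughout, and write $T=T_w$. Let $\mu=\E[D^{m+2}\mid W=w]$, and let $\mathsf T_i$ denote the operation of applying $T$ to coordinate $i$.

Draw the pair $(X,X')$, and then draw $U\in\X^M$ from one of two distributions. If $U\sim Q_{w,X'}$, then $(X',U)\sim\mu$. If $U\sim Q_{w,X}$, then $(X,U)\sim\mu$ and $(X',U)\sim\mathsf T_1\mu$. Hence $\TV(\mathsf T_1\mu,\mu)\le\varepsilon(w)$. Since $\mu$ is exchangeable, the same bound holds for every $\mathsf T_i$. Markov kernels contract total variation, so the triangle inequality gives
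\begin{equation}\label{eq:push}
\TV(\mu',\mu)\le2a\,\varepsilon(w),\qquad
\mu'=\mathsf T_{m+1}^a\mathsf T_{m+2}^a\mu=\E\bigl[D^m\otimes(DT^a)^2\mid W=w\bigr].
\end{equation}

Consider the estimate $\hat p(S)=\E_{\widehat DT^a}[f_S]$. For $s=(w,x_1,\dots,x_m)$, let
\[
F(x_1,\dots,x_m,u_1,u_2)=\bigl(f_s(u_1)-\hat p(s)\bigr)\bigl(f_s(u_2)-\hat p(s)\bigr)\in[-1,1].
\]
This function does not depend on $D$. Under both $\mu$ and $\mu'$, the last two coordinates are independent given $D$ and $S$. Since the posterior mean minimizes squared error,
\[
\E_\mu F=\E\bigl(\E_D[f_S]-\hat p(S)\bigr)^2\ge r(w).
\]
On the other hand,
\[
\E_{\mu'}F=\E\bigl(\E_{DT^a}[f_S]-\hat p(S)\bigr)^2\le\E\TV(\widehat DT^a,DT^a)^2 .
\]
By \eqref{eq:push}, the two expectations of $F$ differ by at most $4a\,\varepsilon(w)$.
\end{proof}

The last proof is an entropy increment argument of the kind used for random walks in~\cite{BDKY}.

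\begin{proof}[Proof of Lemma~\ref{lem:forget}]
Condition on $W=w$, write $T=T_w$, and let $\phi_a=\E\KL(D_JT^a\Vert\nu)$ for $a\ge0$. Since $\alpha_jD_j\le D$, Fact~\ref{fact:comp} gives
\[
\phi_0=\E\KL(D_J\Vert D)+\E\KL(D\Vert\nu)\le\log k+R\le2R .
\]
For $a\ge1$ we have
\[
\E[T^a(X,\cdot)\mid D,J]=D_JT^a,\qquad T^a(X,\cdot)=\E[D_JT^{a-1}\mid X].
\]
Applying Fact~\ref{fact:comp} to each identity, we obtain
\[
\E\KL\bigl(T^a(X,\cdot)\Vert D_JT^a\bigr)+\phi_a=\E\KL\bigl(T^a(X,\cdot)\Vert\nu\bigr)\le\phi_{a-1}.
\]
Thus the quantities in the lemma for $a=1,\dots,A$ sum to at most $\phi_0$.
\end{proof}

\section{Log-Concave Distributions}\label{sec:lc}

We now prove Theorems~\ref{thm:main} and~\ref{thm:labels}. Call $P\in\mathcal L_d$ \emph{rounded} if its mean has norm at most $1/30$ and its covariance has eigenvalues in $[1/2,2]$. The affine map that makes such a distribution isotropic sends the ball of radius $1/30$ about the origin into the ball of radius $\sqrt2/15<1/9$. By Fact~\ref{fact:lc}, its density therefore satisfies
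\begin{equation}\label{eq:core}
p(z)\ge e^{-C_0d}\sup p\qquad\text{for }\|z\|\le1/30,
\end{equation}
and its Poincar\'e constant is $O(\log d)$. Integrating \eqref{eq:core} over this ball gives $\sup p\le d^{O(d)}$. Since $\E_P\|X\|^2\le2d+1$, it follows that
\begin{equation}\label{eq:radius}
\KL\bigl(P\Vert\mathcal N(0,I_d)\bigr)=O(d\log d).
\end{equation}

Gaussian noise gives connectivity, but it can move a point out of the support. We compensate by shrinking. Let
\[
\theta_0=\frac1{(C_0+1)d},\qquad t=2\sqrt{\log(6n)},\qquad\sigma=\frac{\theta_0}{30t},
\]
and let $K$ send $x$ to $(x+\sigma Z)/(1+\theta_0)$, where $Z\sim\mathcal N(0,I_d)$.

\begin{lemma}[Noise followed by shrinking]\label{lem:shrink}
If $P$ is rounded, then $PK\le eP+\xi$ for a nonnegative measure $\xi$ of mass at most $1/n$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:labels}]
Theorem~\ref{thm:main} is the case $\eta=1$ of Theorem~\ref{thm:labels}, in which all labels are zero. We prove the latter. Write $\Delta=d^{3/2}\log d\sqrt{\log n}/(\eta n)^{1/4}$. We may assume $n\ge d^6$, since otherwise $\Delta=\Omega(1)$.

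\emph{Rounded distributions.} Let $\mathcal P\subseteq\mathcal L_{d,\eta}$ consist of the distributions $D$ whose feature marginal $P$ is rounded, and let $n_1=\lceil n/2\rceil$. We perturb a labeled point $(X,L)$ to $(Y,0)$, where $Y\sim K(X,\cdot)$. The distribution of $(X,0)$ is at most $D/\eta$. By Lemma~\ref{lem:shrink}, that of $(Y,0)$ is at most $(e/\eta)D$ plus a measure of mass at most $1/n$. Lemma~\ref{lem:shuffle} gives (H1) at size $n_1$ with $\delta=O(1/\sqrt{\eta n})$.

For (H2), let $\bar g(X)=\E[g(X,L)\mid X]$. Since $L$ and $Y$ are independent given $X$, Lemma~\ref{lem:gauss} gives
\begin{align*}
\E\bigl(g(X,L)-g(Y,0)\bigr)^2
&=\E\Var(g(X,L)\mid X)+\E\bigl(\bar g(X)-g(Y,0)\bigr)^2\\
&\ge\E\Var(g(X,L)\mid X)+\lambda\Var_P(\bar g)\ \ge\ \lambda\Var_D(g),
\end{align*}
where $1\le1/\lambda=O(\sigma^{-2}\log d)=O(d^2\log d\log n)$. For (H3), let $\nu$ have standard Gaussian features and an independent uniform label. The label adds at most $\log2$ to \eqref{eq:radius}, so $R=O(d\log d)$. Theorem~\ref{thm:general}(a) now gives $\Risk_{n_1}(\mathcal P)=O(\Delta)$.

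\emph{Rounding.} Split the sample as $S=(S_0,S_1)$, with sizes $n_0=n-n_1$ and $n_1$. The rule still sees all of $S$. Let $\hat\mu$ and $\widehat\Sigma$ be the empirical mean and covariance of the features in $S_0$. Let $G$ be the event that $\widehat\Sigma$ is invertible and that $x\mapsto\widehat\Sigma^{-1/2}(x-\hat\mu)$ sends $P$ to a rounded distribution. An affine change of the data only rotates or reflects this image, so to bound $\Prb(G^c)$ we may assume that $P$ is isotropic. Then
\[
\E\|\hat\mu\|^2=\frac d{n_0},\qquad
\E\Bigl\|\frac1{n_0}\sum_{i\le n_0}X_iX_i^\top-I_d\Bigr\|_F^2\le\frac{C_0d^2}{n_0}.
\]
If these two norms are at most $1/60$ and $1/4$, respectively, then $G$ holds. By Markov's inequality, $\Prb(G^c)=O(d^2/n)$.

Fix a rule and a finitely supported prior on $\mathcal L_{d,\eta}$. The event $G$ depends only on $(D,S_0)$. Conditional on $S_0=s_0$ and $G$, a single affine change of the features therefore turns the distribution of $D$ into a finitely supported prior on $\mathcal P$. Moreover, $S_1$ is still a sample from $D^{n_1}$, and $s_1\mapsto f_{(s_0,s_1)}$ is a rule. So the estimator $\E[\E_D[f_S]\mid S,G]$ has conditional mean squared error at most $\Risk_{n_1}(\mathcal P)$. Set it to zero where it is undefined. Its overall error is at most $\Risk_{n_1}(\mathcal P)+\Prb(G^c)=O(\Delta)$, and Lemma~\ref{lem:minimax} completes the proof.
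\end{proof}

The noise $\sigma Z$ has length about $\sigma\sqrt d$, which can be much larger than $\theta_0$. The point of the next proof is that, against a convex set, only one of its coordinates matters.

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
Let $X\sim P$. For $\theta>0$, let $p_\theta$ be the density of $(1+\theta)X$, and let
\[
\bar p_\theta(y)=\sup\{p(x):\|x-y\|\le\theta/30\}.
\]
If $\|x-y\|\le\theta/30$, then $z=(y-x)/\theta$ satisfies $p(z)\ge e^{-C_0d}p(x)$ by \eqref{eq:core}. Log-concavity gives
\[
p\Bigl(\frac y{1+\theta}\Bigr)=p\Bigl(\frac{x+\theta z}{1+\theta}\Bigr)
\ge p(x)^{1/(1+\theta)}p(z)^{\theta/(1+\theta)}\ge e^{-C_0d\theta}p(x).
\]
Since $p_\theta(y)=(1+\theta)^{-d}p(y/(1+\theta))$, we conclude that
\begin{equation}\label{eq:dilate}
\bar p_\theta(y)\le e^{\theta/\theta_0}p_\theta(y).
\end{equation}

Let $Z_1\sim\mathcal N(0,1)$ and $\Theta=30\sigma|Z_1|=\theta_0|Z_1|/t$. Fix $y$ and a level $a\ge0$, and let $\rho$ be the distance from $y$ to the convex set $\{p>a\}$. If $\rho>0$, this set lies in a halfspace at distance $\rho$ from $y$. Therefore
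\[
\Prb\bigl(p(y+\sigma Z)>a\bigr)\le\Prb(\sigma|Z_1|>\rho)\le\Prb\bigl(\bar p_\Theta(y)>a\bigr).
\]
These inequalities also hold if $\rho=0$ or the set is empty. Integrating over $a$ shows that the density of $X+\sigma Z$ at $y$ is at most $\E\bar p_\Theta(y)$. Since $\bar p_\theta$ is nondecreasing in $\theta$, \eqref{eq:dilate} bounds this by
\[
e\,p_{\theta_0}(y)+\E\bigl[e^{|Z_1|/t}p_\Theta(y)\1\{|Z_1|>t\}\bigr].
\]
By Cauchy--Schwarz and $t\ge1$, the integral of the second term over $y$ is at most
\[
\sqrt{\E e^{2|Z_1|}\cdot\Prb(|Z_1|>t)}\le\sqrt{2e^2\cdot2e^{-t^2/2}}\le6e^{-t^2/4}=1/n .
\]
Dividing the point by $1+\theta_0$ turns $p_{\theta_0}$ into $p$, which proves the lemma.
\end{proof}

\section{Smooth Densities and Spin Systems}\label{sec:other}

We next give the formal versions of Theorem~\ref{thm:informal}.

\begin{theorem}[Smooth densities]
Let $\kappa,B\ge1$. Let $\mathcal P$ consist of the distributions on $\R^d$ with $\E\|X\|^2\le Bd$ that are mixtures of $k$ densities $e^{-V}$, each with $V\in C^2(\R^d)$, $\nabla^2V\preceq I_d$, and Poincar\'e constant at most $\kappa$. Let $R=d\log(eB)+\log k$. Then
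\[
\Risk_n(\mathcal P)=O\Bigl(\bigl(k\kappa dR^3/\sqrt n\bigr)^{1/5}\Bigr).
\]
If $k=1$, then $\Risk_n(\mathcal P)=O(\sqrt{\kappa dR}/n^{1/4})$.
\end{theorem}

\begin{proof}
Let $K$ add noise $h\sim\mathcal N(0,I_d/(4d))$. Lemma~\ref{lem:gauss} gives (H2) with $\lambda=1/(4\kappa d+1)$.

For a component $p=e^{-V}$, the Hessian bound implies $p(x)^2\le e^{\|h\|^2}p(x+h)p(x-h)$. Thus $\int p(y-h)^2/p(y)\,dy\le e^{\|h\|^2}$. By joint convexity of the $\chi^2$ divergence,
\[
1+\chi^2(DK\Vert D)\le\E e^{\|h\|^2}=\bigl(1-1/(2d)\bigr)^{-d/2}\le2 .
\]
Lemma~\ref{lem:shuffle} gives (H1) with $\delta=2/\sqrt n$ at all sizes $N\ge n/2$.

Finally, for every $x$,
\[
1=\int p(x+h)\,dh\ge p(x)\int e^{-\langle\nabla V(x),h\rangle-\|h\|^2/2}\,dh\ge(2\pi)^{d/2}p(x).
\]
So the density of $D$ is at most $(2\pi)^{-d/2}$, and $\KL(D\Vert\mathcal N(0,BI_d))\le\frac d2\log(eB)\le R$. Now apply Theorem~\ref{thm:general}.
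\end{proof}

The Glauber dynamics of a distribution $P$ on $\{0,1\}^d$ has \emph{spectral gap} at least $\lambda$ if $\lambda\Var_P(g)\le\frac1d\sum_i\E\Var(g(X)\mid X_{-i})$ for all $g$, where $X\sim P$. In the next theorem the interactions between coordinates are unknown and may have any order.

\begin{theorem}[Spin systems]
Let $b,\lambda\in(0,1]$. Let $\mathcal P$ consist of the mixtures of $k$ distributions on $\{0,1\}^d$, each having spectral gap at least $\lambda$ and satisfying $\Prb(X_i=0\mid X_{-i})\ge b$ almost surely for all $i$. Then
\[
\Risk_n(\mathcal P)=O\left(\Bigl(\frac{k(d+\log k)^3}{\lambda\sqrt{bn}}\Bigr)^{1/5}\right).
\]
If $k=1$, then $\Risk_n(\mathcal P)=O(\sqrt{d/\lambda}/(bn)^{1/4})$.
\end{theorem}

\begin{proof}
Let $K$ set a uniformly random coordinate $i$ to zero. Given $i$, the new point is a function of $X_{-i}$, so the spectral gap implies (H2). Under a component $P$ and given $i$, a point $y$ with $y_i=0$ is produced with probability $P(X_{-i}=y_{-i})\le P(y)/b$. Hence $DK\le D/b$, and Lemma~\ref{lem:shuffle} gives (H1) with $\delta=\sqrt{2/(bn)}$ at all sizes $N\ge n/2$. Condition (H3) holds with $\nu$ uniform and $R=d+\log k$. Now apply Theorem~\ref{thm:general}.
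\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Amplification and Computation: Random Caps}

Both parts of Theorem~\ref{thm:lower} come from a random convex body in which it is hard to find a new point near the boundary. Throughout this subsection $d$ is sufficiently large. Let $\bar\Phi$ be the standard Gaussian upper tail, and let $u$ be the uniform distribution on the unit ball $\mathbb B\subset\R^d$.

\begin{construction}[A ball with random caps removed]
Let $L=\sqrt d/250$ and $r=\sqrt{1260L}$.

\emph{Prior and distribution.} Let $\mathcal A$ be a Poisson process on $\R^d$ with the finite intensity measure $\Lambda=(L/\bar\Phi(r))\,\mathcal N(0,I_d)$. Let $D$ be uniform on the convex body
\[
\mathcal C=\{x\in\mathbb B:\langle a,x\rangle\le r\text{ for all }a\in\mathcal A\}.
\]

\emph{Valid tuples.} Call a point of $\mathbb B$ \emph{outer} if its norm is at least $1-4L/d$. Call a tuple \emph{separated} if its pairwise distances exceed $1/2$. Let $\mathcal V$ be the set of separated $(n+1)$-tuples of outer points of $\mathcal C$.
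\end{construction}

\begin{lemma}[Valid tuples are typical but hard to find]\label{lem:caps}
Let $n\le e^L$ and $(S,X)\sim D^{n+1}$, with $D$ drawn as above. Then $\Prb((S,X)\in\mathcal V)\ge1-e^{-L}$. However, given any $q$ tuples computed from $S$ and independent randomness, the probability that one of them lies in $\mathcal V$ is at most $e^{-L}+4qe^{-L/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $c=1/1000$, so that $e^{c\sqrt d}=e^{L/4}$.

(a) Use $\mathcal V$ as a test. By Lemma~\ref{lem:caps} with $q=1$, the total variation distance, averaged over $\mathcal C$, is at least $1-2e^{-L}-4e^{-L/2}\ge1-e^{-L/4}$.

(b) Let $\beta$ be an independent uniform bit, and let $f_s(x)=\beta\cdot\1\{(s,x)\in\mathcal V\}$. The target is $\beta\Delta$, where $\Delta=D\{x:(S,x)\in\mathcal V\}$ has expectation $1-o(1)$. Run the estimator with every evaluation answered by zero. Its evaluation points then depend only on $S$ and its own randomness. By Lemma~\ref{lem:caps}, none of them lies in $\mathcal V$ with probability $1-o(1)$. On this event the estimator returns the same value for both values of $\beta$, and its squared error averaged over $\beta$ is at least $\Delta^2/4$. Its average error is thus at least $1/4-o(1)$, so some choice of $(\mathcal C,\beta)$ gives error at least $1/5$.
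\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:caps}]
For $x\in\mathbb B$, let $H_x=\{a:\langle a,x\rangle>r\}$. Then $x\in\mathcal C$ exactly when $\mathcal A$ misses $H_x$, and $\Lambda(H_x)=L\bar\Phi(r/\|x\|)/\bar\Phi(r)\le L$. The Gaussian hazard rate at $z\ge0$ lies in $[z,z+1]$. Hence, for $z\ge r$,
\[
e^{-(z-r)(z+1)}\le\bar\Phi(z)/\bar\Phi(r)\le e^{-(z^2-r^2)/2}.
\]
If $x$ is outer, then $z=r/\|x\|$ satisfies $(z-r)(z+1)\le24r^2L/d<\log2$. If $x,y\in\mathbb B$ and $\|x-y\|\ge1/4$, then $\|x+y\|^2\le63/16$, and every $a\in H_x\cap H_y$ has $\langle a,x+y\rangle>2r$. Taking $z=8r/\sqrt{63}$ in this case, we obtain
\begin{align}
\Lambda(H_x)&\ge L/2&&\text{if $x$ is outer},\label{eq:one}\\
\Lambda(H_x\cap H_y)&\le Le^{-r^2/126}\le e^{-9L}&&\text{if }\|x-y\|\ge1/4.\label{eq:two}
\end{align}

\emph{The volume.} Let $v=u(\mathcal C)$ and $\bar v=\E v=\int e^{-\Lambda(H_x)}u(dx)\ge e^{-L}$. The indicators of $x\in\mathcal C$ and $y\in\mathcal C$ have covariance
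\[
e^{-\Lambda(H_x\cup H_y)}\bigl(1-e^{-\Lambda(H_x\cap H_y)}\bigr)\le\min\{1,\Lambda(H_x\cap H_y)\}.
\]
By \eqref{eq:two}, $\Var(v)\le e^{-9L}+4^{-d}\le2e^{-9L}$. By Chebyshev's inequality, the event $G=\{v\ge(1-e^{-2L})\bar v\}$ fails with probability at most $2e^{-3L}$. On $G$ we have $D\le2e^Lu$ and $v^{-n}\le2\bar v^{-n}$.

\emph{True samples.} On $G$, an observation fails to be outer with probability at most $2e^Le^{-4L}$. Two observations are within distance $1/2$ with probability at most $2e^L2^{-d}$. A union bound over the $n+1\le2e^L$ points and their pairs gives
\[
\Prb\bigl(G\text{ and }(S,X)\in\mathcal V\bigr)\ge1-e^{-L}.
\]
This proves the first claim. It also shows that the event $G'$ that $G$ holds and $S$ is separated has probability at least $1-e^{-L}$.

\emph{Guesses.} Fix the independent randomness, and let $t(S)$ be one of the $q$ tuples. Then
\[
\Prb\bigl(G',\,t(S)\in\mathcal V\bigr)\le2\bar v^{-n}\int_{s\text{ separated}}\Prb\bigl(s\in\mathcal C^n,\ t(s)\in\mathcal V\bigr)\,u^n(ds).
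\]
The integrand is zero unless $t(s)$ is a separated tuple of outer points. In that case each $s_i$ is within $1/4$ of at most one of its $n+1$ points. So one of them, say $y$, is farther than $1/4$ from every $s_i$. By the Bonferroni inequality, \eqref{eq:one}, and \eqref{eq:two},
\[
\Prb(s\in\mathcal C^n,\ y\in\mathcal C)
\le\exp\Bigl(-\sum_i\Lambda(H_{s_i})-\frac L2+\binom{n+1}2e^{-9L}\Bigr)
\le2e^{-L/2}\prod_ie^{-\Lambda(H_{s_i})}.
\]
The product integrates to at most $\bar v^n$, so $\Prb(G',\,t(S)\in\mathcal V)\le4e^{-L/2}$. Summing over the $q$ tuples and adding the probability that $G'$ fails proves the second claim.
\end{proof}

\subsection{Sample Size: A Hidden Hyperplane}

A continuous version of the parity construction of~\cite{FKRTT} shows that the sample complexity is at least linear in the dimension.

\begin{proposition}\label{prop:linear}
If $1\le n\le d-2$, then $\Risk_n(\mathcal L_d)\ge1/5$.
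\end{proposition}

\begin{proof}
Draw $\theta\sim\mathcal N(0,I_{n+1})$. Let $D$ be the distribution of $(Z,\langle\theta,Z'\rangle+\sigma Z_0)$, where $Z\sim\mathcal N(0,I_{d-1})$, $Z'$ consists of the first $n+1$ coordinates of $Z$, and $Z_0\sim\mathcal N(0,1)$ is independent. For $\sigma>0$, this is a nondegenerate Gaussian. Let $v$ be a unit vector orthogonal to $Z'_1,\dots,Z'_n$, chosen as a measurable function of these vectors. Given $S$ and one more point $x$, let $\hat\theta$ solve the $n+1$ linear equations obtained by ignoring the noise. Set $f_S(x)=\1\{\langle\hat\theta,v\rangle>0\}$, with value zero if the system is singular.

The bit $\beta=\1\{\langle\theta,v\rangle>0\}$ is uniform and independent of $S$, so every estimate of it has mean squared error at least $1/4$. As $\sigma\to0$, we have $\hat\theta\to\theta$ almost surely when $x$ is a further observation, and therefore $\E|\E_D[f_S]-\beta|\to0$. For small $\sigma$, every estimator of $\E_D[f_S]$ thus has average squared error at least $1/5$.
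\end{proof}

\section{Open Questions}

The sample complexity for log-concave distributions lies between $d-1$ and $\widetilde O(d^6)$. What is the correct exponent? For mixtures of $k$ smooth, well-connected components, our bound grows as $k^2$ up to logarithmic factors, while the discrete case suggests $\sqrt k$. We also do not know a polynomial bound for mixtures of arbitrary log-concave distributions, where the direction in which to shrink depends on the unknown component.

Theorem~\ref{thm:lower} excludes efficient estimators that treat the rule as a black box, but its hard rule encodes the distribution. It would be useful to find mild conditions on the rule, weaker than stability, under which our bounds can be achieved in polynomial time. Finally, a necessary and sufficient condition for polynomial sample complexity remains open.

\appendix
\section{Additional Preliminaries}\label{app}

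\begin{proof}[Proof of Lemma~\ref{lem:minimax}]
Fix a rule, and let $\rho$ be the supremum over priors of the expected posterior variance. The posterior mean minimizes average squared error, so every estimator has worst-case error at least $\rho$.

For the converse, take a dominating probability measure $\nu$, and let $\mathcal E$ be the set of $[0,1]$-valued functions in $L^2(\nu^n)$. This set is convex and weakly compact. For each $D$, the mean squared error is convex on $\mathcal E$. It is norm continuous on $\mathcal E$ by bounded convergence, since $D^n\ll\nu^n$, and hence it is weakly lower semicontinuous. So the set $\mathcal E_D$ of estimators with error at most $\rho$ under $D$ is weakly closed. Sion's minimax theorem~\cite{Sio}, applied to $\mathcal E$ and the priors on a finite subfamily, shows that any finitely many of the sets $\mathcal E_D$ intersect. By compactness, all of them do.
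\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $Y=X+\sigma Z$, let $\phi(Y)=\E[g(X)\mid Y]$ with $\phi$ bounded, and let $\psi(x)=\E\phi(x+\sigma Z)$. The function $\psi$ is smooth, with $\nabla\psi(x)=\sigma^{-1}\E[\phi(x+\sigma Z)Z]$. By Bessel's inequality, $\|\nabla\psi(x)\|^2\le\sigma^{-2}\Var\phi(x+\sigma Z)$. The Poincar\'e inequality and the law of total variance give
\[
\Var\psi(X)\le\frac\kappa{\sigma^2}\bigl(\Var\phi(Y)-\Var\psi(X)\bigr).
\]
That is, $\Var\psi(X)\le\gamma\Var\phi(Y)$ for $\gamma=\kappa/(\kappa+\sigma^2)$. Therefore
\[
\Var\phi(Y)=\Cov(g(X),\psi(X))\le\sqrt{\gamma\Var g(X)\Var\phi(Y)},
\]
and so $\Var\phi(Y)\le\gamma\Var g(X)$. Finally,
\[
\E\bigl(g(X)-g'(Y)\bigr)^2\ge\Var g(X)-\Var\phi(Y)\ge(1-\gamma)\Var g(X).\qedhere
\]
\end{proof}

\begin{thebibliography}{GNSW24b}\small
\bibitem[AGHSV24]{AGHSV} B.~Axelrod, S.~Garg, Y.~Han, V.~Sharan, and G.~Valiant. On the statistical complexity of sample amplification. \emph{Annals of Statistics}, 2024.
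\bibitem[AGSV20]{AGSV} B.~Axelrod, S.~Garg, V.~Sharan, and G.~Valiant. Sample amplification: Increasing dataset size even when learning is impossible. \emph{ICML}, 2020.
\bibitem[BCM26]{BCM} N.~Bansal, M.~C.~Caro, and G.~Mahajan. Cloning is as hard as learning for stabilizer states. arXiv:2604.15269, 2026.
\bibitem[BDKY15]{BDKY} I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin. Disorder, entropy and harmonic functions. \emph{Annals of Probability}, 2015.
\bibitem[BE02]{BE} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem[CCSW22]{CCSW} Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
\bibitem[Eld11]{Eld} R.~Eldan. A polynomial number of random points does not determine the volume of a convex body. \emph{Discrete \& Computational Geometry}, 2011.
\bibitem[FKMT26]{FKMT} V.~Feldman, S.~Kale, M.~Majid, and K.~Talwar. Data-dependent probability estimation via sample amplification. arXiv:2611.28399, 2026.
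\bibitem[FKRTT26]{FKRTT} V.~Feldman, S.~Kale, V.~Raman, K.~Talwar, and A.~Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.
\bibitem[GNSW24a]{GNSWa} M.~Gastpar, I.~Nachum, J.~Shafer, and T.~Weinberger. Fantastic generalization measures are nowhere to be found. \emph{ICLR}, 2024.
\bibitem[GNSW24b]{GNSWb} M.~Gastpar, I.~Nachum, J.~Shafer, and T.~Weinberger. Which algorithms have tight generalization bounds? arXiv preprint, 2024.
\bibitem[GR09]{GR} N.~Goyal and L.~Rademacher. Learning convex bodies is hard. \emph{COLT}, 2009.
\bibitem[Kla23]{Kla} B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, 2023.
\bibitem[KLS95]{KLS} R.~Kannan, L.~Lov\'asz, and M.~Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete \& Computational Geometry}, 1995.
\bibitem[LV07]{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 2007.
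\bibitem[Mon08]{Mon} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 2008.
\bibitem[Naz03]{Naz} F.~Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. \emph{Geometric Aspects of Functional Analysis}, 2003.
\bibitem[RT12]{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem[Sio58]{Sio} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 1958.
\end{thebibliography}

\end{document}
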